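# Simplifying the Convergence Theory of Diagonal State-space Models via the Poisson Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal state-space models such as S4D are initialized by deleting a rank-one term from the HiPPO matrix used in S4. Yu, Nigmetov, Morozov, Mahoney, and Erichson proved that, on a fixed and mildly smooth input, the deletion changes the output by $\mathcal O(1/n)$, where $n$ is the state dimension. Their proof locates the spikes of a transfer function and integrates over them one at a time. We give a short proof that does not examine any spike. The squared deviation of the transfer functions is $n^{-2}$ times a bounded weight times a positive harmonic function, and the Poisson formula controls the averages of that function. The argument recovers the full theorem with explicit constants and shows that the rate is exact for every admissible input. We also give short proofs of two companion theorems: the convergence is not uniform over inputs, and a small perturbation of the HiPPO matrix has a uniformly small effect. In the latter, we remove the dependence on $n$.

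## 1 Introduction

Long sequences arise in language, audio, and scientific data, and state-space models (SSMs) are a standard tool for learning from them. Each SSM layer contains a linear time-invariant (LTI) system
$$
\mathbf x'(t)=\mathbf A\mathbf x(t)+\mathbf Bu(t),\qquad y(t)=\mathbf C\mathbf x(t)+\mathbf Du(t),
\tag{1}
$$
with input $u$, output $y$, and state $\mathbf x(t)\in\mathbb C^n$. The S4 model [7] initializes $\mathbf A$ with the HiPPO-LegS matrix [5], which is normal up to a rank-one term. The diagonal models DSS [8], S4D [6], and S5 [10] keep only the normal part. Gu et al. [6] showed, without a rate, that the resulting dynamics approach those of S4 as $n\to\infty$.

Yu et al. [12] made this comparison quantitative. Their main convergence result [12, Thm. 1] states that the outputs differ by $\mathcal O(1/n)$ in $L^2$ whenever $|\hat u(\omega)|=\mathcal O(|\omega|^{-q})$ for some $q>1/2$. The difficulty is that the difference of the transfer functions has many spikes, and the tallest does not shrink as $n$ grows. Their proof, the only one of this rate that we know, first computes the difference using the Woodbury identity, Hua's identity, and two applications of Cramer's rule. It then divides the frequencies into three ranges. In the middle range, it estimates the position, height, and width of each of $\mathcal O(n)$ spikes and sums their contributions.

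In this paper, we replace the determinants by forward substitution and the spike analysis by one application of the Poisson formula. The key observation is that the spikes all come from a factor of the form $(1-|\phi|^2)/|1+\phi|^2$, where $\phi$ maps the right half-plane analytically into the unit disk. Such a factor is positive and harmonic, so its value at one interior point bounds its integral over a frequency band. This device is classical in the theory of Aleksandrov–Clark measures and rank-one perturbations [1, 2, 4]. We use no result of that theory beyond the Poisson formula itself.

**Contribution.** The paper contains the following results.

1. We derive the transfer function formula of [12] from a first-order recurrence and rewrite it in terms of a positive harmonic function (see section 3.1).
2. We prove [12, Thm. 1] at full strength, with explicit constants and an exact leading term (see section 3.2). The entire proof consists of Appendices A and C.
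3. We prove an explicit version of the non-uniformity result [12, Thm. 2] (see section 3.3).
4. We prove the perturbation estimate [12, Thm. 3] without its logarithmic factors (see section 4).

## 2 Preliminaries and notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and we use the unitary Fourier transform $\hat u(\omega)=(2\pi)^{-1/2}\int u(t)e^{-i\omega t}\,dt$. The transfer function of (1) is $G(s)=\mathbf C(s\mathbf I-\mathbf A)^{-1}\mathbf B+\mathbf D$. As in [12], the output of a stable system on an input $u\in L^2(\mathbb R)$ is given by
$$
\hat y(\omega)=G(i\omega)\hat u(\omega).
\tag{2}
$$
When $u$ vanishes for $t<0$, this is the solution of (1) with $\mathbf x(0)=\mathbf 0$.

Let $b_j=\sqrt{j-1/2}$. The HiPPO-LegS matrices are
$$
(\mathbf A_H)_{jk}=\begin{cases}-2b_jb_k,&j>k,\\ -j,&j=k,\\ 0,&j<k,\end{cases}
\qquad \mathbf B_H=(b_1,\dots,b_n)^\top .
$$
Their normal part is
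$$
\mathbf A_H^\perp=\mathbf A_H+\mathbf B_H\mathbf B_H^\top=-\tfrac12\mathbf I+\mathbf S,
\qquad S_{jk}=\operatorname{sgn}(k-j)\,b_jb_k .
\tag{3}
$$
Since $\mathbf A_H$ is triangular and $\mathbf S$ is real and skew-symmetric, the spectra of $\mathbf A_H$ and $\mathbf A_H^\perp$ lie in the open left half-plane. (The decomposition displayed in [12, section 2] has a factor $1/2$ on the rank-one term. The matrix entries listed there, and the proofs in that paper, agree with (3).)

The S4 and S4D initializations are the pairs $(\mathbf A_H,\mathbf B_H)$ and $(\mathbf A_H^\perp,\mathbf B_H/2)$, written in a unitary eigenbasis $\mathbf V_H$ of $\mathbf A_H^\perp$. In that basis, the first is diagonal plus low-rank (DPLR) and the second is diagonal. A change of basis does not affect a transfer function, so we keep the original coordinates.

We use one textbook fact about harmonic functions.

**Poisson formula.** If $f$ is bounded and continuous on $\{\operatorname{Re}s\ge0\}$ and harmonic in its interior, then
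$$
f(a)=\frac1\pi\int_{\mathbb R}\frac{a}{a^2+\omega^2}\,f(i\omega)\,d\omega,\qquad a>0.
\tag{4}
$$

## 3 Theory of the diagonal initialization

Following [12], fix $1\le\ell\le n$ and give both systems the output matrix $\mathbf e_\ell^\top\mathbf V_H$, which is $\mathbf e_\ell^\top$ in our coordinates. Their common feedthrough term cancels in every difference, so we set $\mathbf D=0$. The transfer functions are then
$$
G_{\rm DPLR}(s)=\mathbf e_\ell^\top(s\mathbf I-\mathbf A_H)^{-1}\mathbf B_H,\qquad
G_{\rm Diag}(s)=\tfrac12\,\mathbf e_\ell^\top(s\mathbf I-\mathbf A_H^\perp)^{-1}\mathbf B_H .
$$
We denote the corresponding outputs by $y_{\rm DPLR}$ and $y_{\rm Diag}$.

### 3.1 A harmonic formula for the transfer function deviation

Set $\phi_0=1$ and, for $j\ge1$,
$$
\phi_j(s)=\prod_{k=1}^{j}\frac{s-k+1}{s+k}=\frac{s}{s+j}\prod_{k=1}^{j-1}\frac{s-k}{s+k}.
\tag{5}
$$
If $\operatorname{Re}s\ge0$, then $|s|<|s+j|$ and $|s-k|\le|s+k|$, and the second inequality is an equality on the imaginary axis. Hence, for $j\ge1$,
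$$
|\phi_j(s)|<1\quad(\operatorname{Re}s\ge0),\qquad
|\phi_j(i\omega)|^2=\frac{\omega^2}{\omega^2+j^2}\quad(\omega\in\mathbb R).
\tag{6}
$$
The rational function $(1-\phi_n)/(1+\phi_n)$ therefore has no pole in the closed right half-plane. It also vanishes at infinity. Thus its real part
$$
P_n(s)=\operatorname{Re}\frac{1-\phi_n(s)}{1+\phi_n(s)}=\frac{1-|\phi_n(s)|^2}{|1+\phi_n(s)|^2}
\tag{7}
$$
is positive, bounded, and harmonic there.

**Lemma 1.** *For $\operatorname{Re}s\ge0$, we have*
$$
G_{\rm DPLR}(s)=\frac{b_\ell\,\phi_{\ell-1}(s)}{s+\ell},\qquad
G_{\rm Diag}(s)=\frac{G_{\rm DPLR}(s)}{1+\phi_n(s)}.
\tag{8}
$$
*The weight $w_\ell(\omega)=\omega^2|G_{\rm DPLR}(i\omega)|^2$ does not depend on $n$ and satisfies $0\le w_\ell\le\ell$. Moreover,*
$$
|G_{\rm DPLR}(i\omega)-G_{\rm Diag}(i\omega)|^2=\frac{w_\ell(\omega)}{n^2}\,P_n(i\omega),\qquad\omega\in\mathbb R.
\tag{9}
$$

The proof is in Appendix A. Equation (8) recovers [12, Lem. 1], up to an overall sign that affects none of the estimates. After the shift $s\mapsto s-1/2$, the first expression in (8) is a multiple of a classical Takenaka–Malmquist function; see [9] for a different use of these functions in SSMs. The new ingredient is (9), in which the rate $1/n$ is already visible.

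### 3.2 Input-wise convergence

We can now state the main theorem.

**Theorem 1.** *Let $\|u\|_{L^2}=1$. Suppose that $|\hat u(\omega)|\le M|\omega|^{-q}$ for $|\omega|\ge R$, where $q>1/2$. Then, for all $n\ge R$ and $1\le\ell\le n$,*
$$
\|y_{\rm DPLR}-y_{\rm Diag}\|_{L^2}\le\frac{\sqrt\ell}{n}\left(6+\frac{4\pi q}{2q-1}\,M^2\,n^{1-2q}\right)^{1/2}.
\tag{10}
$$
*In addition, for each fixed $\ell$,*
$$
\lim_{n\to\infty}n^2\,\|y_{\rm DPLR}-y_{\rm Diag}\|_{L^2}^2=\int_{\mathbb R}w_\ell(\omega)|\hat u(\omega)|^2\,d\omega>0.
\tag{11}
$$

Since $n^{1-2q}\le1$, the bound (10) is $\mathcal O(n^{-1})\sqrt\ell$ with a constant depending only on $q$ and $M$. Since $q/(2q-1)$ is decreasing, one constant serves for all $q\ge q'$ when $q'>1/2$ is fixed. These are all the assertions of [12, Thm. 1]. The limit (11) proves that the rate is sharp, which [12] supports by numerical experiments.

The proof is in Appendix C. The idea is that $P_n(i\omega)$ is less than $6$ on $[-n,n]$ and has average at most $2\pi$ on every larger symmetric interval, however tall its spikes are.

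### 3.3 System-wise divergence

An input that is allowed to depend on $n$ can concentrate on a single spike. For this reason, the two systems do not approach each other in operator norm.

**Theorem 2.** *For every $n\ge\max\{4,\ell\}$, there is a frequency $\omega_n\ge n^2/4$ such that*
$$
|G_{\rm DPLR}(i\omega_n)-G_{\rm Diag}(i\omega_n)|>b_\ell/8 .
$$
*There is also an input $u_n\in L^1(\mathbb R)\cap L^2(\mathbb R)$ with $\|u_n\|_{L^2}=1$ for which $\|y_{\rm DPLR}-y_{\rm Diag}\|_{L^2}>b_\ell/8$.*

This contains [12, Thm. 2]. The proof in Appendix B keeps the strategy of [12], which is to find a large frequency at which $\phi_n$ is negative. We evaluate the phase at one point in place of their argument by contradiction. Theorem 1 does not rely on this result.

## 4 Perturbing the HiPPO initialization: a dimension-free estimate

To avoid the spikes, Yu et al. diagonalize $\mathbf A_H+\mathbf E$ for a perturbation $\mathbf E$. For input and output vectors of norm one in the original coordinates, and for $\|\mathbf E\|\le\epsilon$, they bound the change of the transfer function on the imaginary axis by $(2\ln n+4)\epsilon+\mathcal O(\sqrt{\log n}\,\epsilon^2)$ as $\epsilon\to0$ [12, Thm. 3]. The dependence on $n$ can be removed.

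**Theorem 3.** *Let $\mathbf B\in\mathbb C^{n\times1}$ and $\mathbf C\in\mathbb C^{1\times n}$ have norm one, and let $\|\mathbf E\|\le\epsilon<1/2$. Then, for $\operatorname{Re}s\ge0$, the matrix $s\mathbf I-\mathbf A_H-\mathbf E$ is invertible and*
$$
\left|\mathbf C(s\mathbf I-\mathbf A_H-\mathbf E)^{-1}\mathbf B-\mathbf C(s\mathbf I-\mathbf A_H)^{-1}\mathbf B\right|\le\frac{4\epsilon}{1-2\epsilon}.
$$

For $\epsilon\le1/4$, the right-hand side is at most $4\epsilon+16\epsilon^2$. The proof in [12] computes every entry of the resolvent. Ours, in Appendix D, applies the standard numerical-range bound on a resolvent [11] together with the dissipativity of $\mathbf A_H$. Dissipativity follows from the decomposition (3), which is due to [7], and it is recorded explicitly in [3, Cor. 1].

## Appendix

Appendix A proves Lemma 1. Appendices B and C deduce Theorems 2 and 1 from it, independently of each other. Appendix D proves Theorem 3.

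## A Proof of Lemma 1

Because $\mathbf A_H$ is lower triangular, we can apply its resolvent to $\mathbf B_H$ one row at a time.

*Proof of Lemma 1.* Let $\mathbf x=(s\mathbf I-\mathbf A_H)^{-1}\mathbf B_H$ and $r_j=1-2\sum_{k\le j}b_kx_k$, so that $r_0=1$. Row $j$ of $(s\mathbf I-\mathbf A_H)\mathbf x=\mathbf B_H$ reads $(s+j)x_j=b_jr_{j-1}$. Since $2b_j^2=2j-1$, we get
$$
r_j=r_{j-1}-2b_jx_j=\frac{s-j+1}{s+j}\,r_{j-1}.
$$
Hence $r_j=\phi_j(s)$ and $x_\ell=b_\ell\phi_{\ell-1}(s)/(s+\ell)$. This is the first identity in (8). It shows that $w_\ell$ is independent of $n$ and, as $|\phi_{\ell-1}|\le1$, that $w_\ell\le b_\ell^2\le\ell$.

Next, $r_n=\phi_n$ says that $\mathbf B_H^\top\mathbf x=(1-\phi_n)/2$. By (3),
$$
(s\mathbf I-\mathbf A_H^\perp)\mathbf x=\mathbf B_H-\mathbf B_H\mathbf B_H^\top\mathbf x=(1+\phi_n)\,\mathbf B_H/2 .
$$
Multiplying by $\mathbf e_\ell^\top(s\mathbf I-\mathbf A_H^\perp)^{-1}$ gives the second identity in (8).

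Consequently, $G_{\rm DPLR}-G_{\rm Diag}=G_{\rm DPLR}\,\phi_n/(1+\phi_n)$. By (6),
$$
|\phi_n(i\omega)|^2=\frac{\omega^2}{n^2}\left(1-|\phi_n(i\omega)|^2\right).
$$
Taking the squared modulus of the difference and substituting this identity yields (9). ∎

## B Proof of Theorem 2

We find a frequency at which the phase of $\phi_n$ equals $\pi$ and evaluate (9) there.

*Proof of Theorem 2.* For $\omega>0$, the $k$th factor in the first product in (5), at $s=i\omega$, equals $(1+i(k-1)/\omega)/(1-ik/\omega)$. Hence a continuous argument of $\phi_n(i\omega)$ is
$$
\theta(\omega)=\sum_{k=1}^n\left(\arctan\frac{k-1}{\omega}+\arctan\frac k\omega\right).
$$
We have $\arctan t\ge\pi t/4$ on $[0,1]$ and $\sum_{k=1}^n(2k-1)=n^2$. Since $n^2/4\ge n$, it follows that $\theta(n^2/4)\ge\pi$. As $\theta(\omega)\to0$ for $\omega\to\infty$, some $\omega_n\ge n^2/4$ satisfies $\theta(\omega_n)=\pi$.

Write $\phi_n(i\omega_n)=-\rho$ with $0<\rho<1$. By (6) and (7),
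$$
P_n(i\omega_n)=\frac{(1+\rho)^2}{1-\rho^2}\ge\frac1{1-\rho^2}=1+\frac{\omega_n^2}{n^2}>\frac{n^2}{16}.
$$
Since $\omega_n\ge\ell$, equations (6) and (8) give
$$
w_\ell(\omega_n)=b_\ell^2\,|\phi_{\ell-1}(i\omega_n)|^2\,\frac{\omega_n^2}{\omega_n^2+\ell^2}\ge\frac{b_\ell^2}{4}.
$$
The first claim now follows from (9).

For the second claim, let $\delta>0$ and $u(t)=\sqrt{2\delta}\,e^{(i\omega_n-\delta)t}\,\mathbf 1_{[0,\infty)}(t)$. Then $u\in L^1\cap L^2$, and
$$
|\hat u(\omega)|^2=\frac1\pi\,\frac{\delta}{\delta^2+(\omega-\omega_n)^2}
$$
is a probability density that concentrates at $\omega_n$ as $\delta\to0$. The function (9) is bounded and continuous. By (2) and Plancherel's theorem, $\|y_{\rm DPLR}-y_{\rm Diag}\|_{L^2}^2$ therefore tends to the value of (9) at $\omega_n$. Any sufficiently small $\delta$ gives the required $u_n$. ∎

## C Proof of Theorem 1

At low frequencies, we bound $P_n$ pointwise, as in the first stage of the proof in [12]. The Poisson formula handles all remaining frequencies at once.

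*Proof of Theorem 1.* By (2), (9), and Plancherel's theorem,
$$
n^2\,\|y_{\rm DPLR}-y_{\rm Diag}\|_{L^2}^2=\int_{\mathbb R}w_\ell(\omega)\,P_n(i\omega)\,|\hat u(\omega)|^2\,d\omega .
\tag{12}
$$

**Integrate over the low frequencies:** If $|\omega|\le n$, then $|\phi_n(i\omega)|\le1/\sqrt2$ by (6). Hence
$$
P_n(i\omega)\le\frac{1+|\phi_n(i\omega)|}{1-|\phi_n(i\omega)|}\le3+2\sqrt2<6,
\qquad\text{so}\qquad
\int_{-n}^{n}P_n(i\omega)|\hat u(\omega)|^2\,d\omega\le6 .
\tag{13}
$$

**Integrate over the high frequencies:** For real $a\ge n$, every factor of $\phi_n(a)$ in (5) is positive, so $P_n(a)\le1$. On $[-a,a]$, we have $a/(a^2+\omega^2)\ge1/(2a)$. Since $P_n$ is positive, the Poisson formula (4) gives
$$
\int_{-a}^{a}P_n(i\omega)\,d\omega\le2\pi a\,P_n(a)\le2\pi a,\qquad a\ge n .
\tag{14}
$$
For $|\omega|>n\ge R$, the hypothesis on $u$ says that
$$
|\hat u(\omega)|^2\le M^2|\omega|^{-2q}=2qM^2\int_{|\omega|}^\infty a^{-2q-1}\,da .
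$$
Exchanging the two nonnegative integrals and applying (14), we obtain
$$
\int_{|\omega|>n}P_n(i\omega)|\hat u(\omega)|^2\,d\omega
\le2qM^2\int_n^\infty a^{-2q-1}\int_{-a}^aP_n(i\omega)\,d\omega\,da
\le\frac{4\pi q}{2q-1}\,M^2\,n^{1-2q}.
\tag{15}
$$

**Combine the two ranges:** Inserting $w_\ell\le\ell$, (13), and (15) into (12) proves (10).

To prove (11), fix $\ell$. By (15), the part of (12) with $|\omega|>n$ tends to zero. For each fixed $\omega$, equation (6) gives $\phi_n(i\omega)\to0$, and so $P_n(i\omega)\to1$. On $|\omega|\le n$, the integrand in (12) is at most $6\ell|\hat u(\omega)|^2$, so dominated convergence gives the stated limit. The limit is positive because $u\ne0$ and $w_\ell(\omega)>0$ for every $\omega\ne0$. ∎

## D Proof of Theorem 3

The only property of $\mathbf A_H$ that we need is the decomposition (3).

*Proof of Theorem 3.* Let $\mathbf v\in\mathbb C^n$ be a unit vector. By (3),
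$$
\operatorname{Re}(\mathbf v^*\mathbf A_H\mathbf v)=-\tfrac12-|\mathbf B_H^\top\mathbf v|^2\le-\tfrac12 .
$$
Hence, for $\operatorname{Re}s\ge0$,
$$
\|(s\mathbf I-\mathbf A_H-\mathbf E)\mathbf v\|\ge\operatorname{Re}\big(\mathbf v^*(s\mathbf I-\mathbf A_H-\mathbf E)\mathbf v\big)\ge\tfrac12-\epsilon .
$$
Thus $\mathbf R_{\mathbf E}=(s\mathbf I-\mathbf A_H-\mathbf E)^{-1}$ exists and has norm at most $2/(1-2\epsilon)$. Taking $\mathbf E=\mathbf 0$ and $\epsilon=0$ gives $\|\mathbf R_{\mathbf 0}\|\le2$. Since $\mathbf R_{\mathbf E}-\mathbf R_{\mathbf 0}=\mathbf R_{\mathbf E}\mathbf E\mathbf R_{\mathbf 0}$, we conclude that
$$
|\mathbf C(\mathbf R_{\mathbf E}-\mathbf R_{\mathbf 0})\mathbf B|\le\|\mathbf R_{\mathbf E}\|\,\|\mathbf E\|\,\|\mathbf R_{\mathbf 0}\|\le\frac{4\epsilon}{1-2\epsilon}. \qquad ∎
$$
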